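# A Provable Graph Reduction for Municipal Flood Mitigation on Grid Terrains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Precautionary measures against flash floods can be optimized only after the terrain graph has been made much smaller. In the model of Boeckmann and Thielen, this reduction is heuristic. We ask whether it can come with a guarantee that holds for all combinations of actions at once. Consider a terrain on a four-neighbor grid with $n$ unit cells of distinct heights, of which $k$ carry a building, carry a possible action, or are local minima. We construct a terrain with $O(k\varepsilon^{-1}\log n)+k^{1+o(1)}\log^{O(1)}(n/\varepsilon)$ nodes and arcs. It need not be planar, and its nodes may collect rain and store water on different areas. For every set of actions and every amount of uniform rain, its water levels at the buildings lie between the original levels for a rain that is smaller and larger by a factor of $1+\varepsilon$. The main step is to reproduce the runoff between $k$ nodes to inverse polynomial accuracy with almost linearly many arcs. Nearly quadratically many are needed if the runoff must be exact or if water may also flow diagonally.

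**Keywords** Flood mitigation · Graph reduction · Planar graphs · Vertex sparsifiers

## 1 Introduction

Heavy rain can flood buildings far from any river, and municipalities respond with retention basins, ditches, and embankments. Choosing among these actions requires a model of the terrain that is accurate and still small enough to optimize over. A municipality has millions of grid cells, while the mixed-integer program (MIP) of Boeckmann and Thielen [1] is solved on a few thousand nodes.

Computing a flood on a fixed terrain is well understood [2–5]. The closest work is that of Lowe and Agarwal [4], who also let water split among several downhill arcs. For a terrain with $\ell$ local minima, they give a data structure of size $O(n\ell)$ that decides whether a given rain floods a given point. It does not allow the terrain to change.

Nodes that only pass water on can be eliminated exactly, as in the stochastic complementation of Markov chains [6]. With $k$ remaining nodes, this may create on the order of $k^2$ arcs. For $k$ in the thousands, that is as large as the original grid.

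Much smaller representations of planar graphs are known for distances and reachability [7, 8]. These quantities are decided by a single path, whereas runoff is a sum over all paths. Exact path counts in planar graphs can be stored with $O(\sqrt n)$ numbers per node [9].

Spectral sparsifiers of Markov chains [10] have a size that is polynomial in the inverse error. Hierarchical matrices [11] achieve a polylogarithmic dependence, but they assume uniform ellipticity and use negative coefficients. Neither fits our purpose. Errors accumulate as water spills through many depressions, the splitting ratios can be arbitrarily degenerate, and a terrain cannot subtract water.

### 1.1 The Graph Reduction in AKUT

The software AKUT described in [1] coarsens the grid, removes and contracts nodes away from the buildings, and merges neighbors of similar height. This shrinks the reported instances by factors between 382 and 2594. The outcome is compared with a hydrodynamic simulation for the status quo, but no error bound is proved.

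The same reduced graph is then used for every combination of actions, although actions reverse arcs and change which depressions spill into which. This suggests the following question, which we have not found in the literature:

*How small can the graph be made if it must give the right water levels for every combination of actions?*

### 1.2 Our Contribution

We show that almost linear size in $k$ suffices, where $k$ counts the critical nodes and the local minima, and the rain may be perturbed by a factor of $1+\varepsilon$ (Theorem 1). One graph serves all action sets and all amounts of rain. The construction takes polynomially many arithmetic operations and makes no assumption on the ratios. Table 1 compares it with the earlier approaches.

**Table 1** Representations of a grid terrain. The third row is what our construction gives if the runoff is kept exact.

| Approach | Allows actions | Error bound | Size |
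|---|---|---|---|
| [1] | ✓ | | no bound |
| [4] | | exact | $O(n\ell)$ |
| Elimination [6] with rounded volumes | ✓ | $1+\varepsilon$ in the rain | $O(k^2+k\varepsilon^{-1}\log n)$ |
| This paper | ✓ | $1+\varepsilon$ in the rain | $O(k\varepsilon^{-1}\log n)+k^{1+o(1)}\log^{O(1)}(n/\varepsilon)$ |

The reason for the saving is that two families of $m$ non-colliding raindrops cross each other completely with probability only $2^{-\Omega(m^2)}$. This fact takes the place of ellipticity.

We borrow the split into near and far interactions from the fast multipole method [12] and the use of hubs from two-hop labelings [13]. We also use the classical link between disjoint paths and determinants [14, 15]. Recoloring two path families is a known tool for inequalities between minors [16]. Our top-down treatment of saddles follows [4, 5].

The result is a worst-case bound with large constants, and we report no experiments.

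## 2 Problem Description and Input Data

A *terrain* is a weakly connected graph $G=(V,R)$ with pairwise distinct heights $\mathrm{gh}_v$ whose arcs point downhill. Each arc has a positive ratio. The ratios leaving a node are normalized to sum to one, unless the node is a *leaf* (a local minimum).

Each node has a storage area $\mathrm{area}_v>0$ and a catchment area $\mathrm{catch}_v\ge0$. In [1], the two coincide. Separating them changes only the coefficient of the rain in the MIP and the algorithms given there.

A *grid terrain* is a terrain on a subgraph of the four-neighbor grid in which all areas equal one. The original graph of [1] is of this kind once ties are broken.

The set $K$ of *critical* nodes consists of the nodes that intersect a building or a possible action. A set $D$ of actions changes heights in $K$ by the rules (GH1) and (GH2) of [1]. The arcs are then directed downhill again, and a reversed arc keeps its ratio before normalization. We denote the result by $G^D$. As in [1], we assume that its heights are pairwise distinct.

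A *pool at level $z$* is a weakly connected component $C$ of the subgraph induced by the nodes of height less than $z$. Its volume is
$$\mathrm{Vol}(C,z)=\sum_{v\in C}\mathrm{area}_v\,(z-\mathrm{gh}_v).$$
The *follow-up pools* of a node $v$ are the pools at level $\mathrm{gh}_v$ that contain a child of $v$. We call $v$ *regular* if it has exactly one follow-up pool, and a *saddle* if it has several.

Water levels are defined by Algorithm 6 of [1]. Rain falls at a constant rate until each node $v$ has received $\rho\cdot\mathrm{catch}_v$. Water runs along the arcs in proportion to their ratios and collects in the leaves. A leaf whose surface reaches its lowest parent is joined into that parent. If a single node remains, its surface keeps rising.

We write $\mathrm{wl}_v(G,\rho)$ for the resulting level at $v$ and call $\mathrm{gh}_v+\mathrm{wl}_v$ the *surface* at $v$. We use two properties of this process (see Observation 10, Corollary 6, and Proposition 3 of [1]), neither of which depends on the catchment areas:

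**(F1)** A follow-up pool $S$ of $v$ keeps all water it receives until it holds $\mathrm{Vol}(S,\mathrm{gh}_v)$. From then on, the arcs from $v$ into $S$ are removed, and all other water reaching $S$ is passed to $v$.

**(F2)** If the surface at one node of a pool at level $z$ is at least $z$, then all nodes of this pool have the same surface.

## 3 Reducing the Graph Size

Let $G$ be a grid terrain with $n\ge2$ nodes. Let $k$ be $|K|$ plus the number of leaves of $G$, and let $0<\varepsilon\le1$. The reduction consists of three steps:

1. We keep $O(k)$ **terminals**, which include all nodes where routing can depend on the actions or the rain.
2. We route the water between terminals through **hubs**.
3. We replace the storage of all other nodes by a few **storage nodes** per terminal.

### 3.1 Terminals

The set $T$ of *terminals* consists of $K$, the neighbors of $K$, and the leaves and saddles of $G-K$. Every leaf of $G-K$ is a leaf of $G$ or a neighbor of $K$, and there are no more saddles than leaves. Hence, $|T|\le 9k$.

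**Observation 1** In every $G^D$, each node $v\notin T$ is regular and has the same incident arcs as in $G$.

*Proof* The node $v$ has no neighbor in $K$. It has a child, and its children are connected below $v$ in $G-K$, which is a subgraph of $G^D$. □

A *drop* is a random walk that follows each arc with probability equal to its ratio. Let $P(x,t)$ be the probability that $t$ is the first terminal visited by a drop starting at $x$. We also set
$$a_t=\sum_{x\in V}\mathrm{catch}_x\,P(x,t).$$
By Observation 1, these numbers do not depend on $D$. Moreover, $a_t\ge1$ and $\sum_ta_t=n$.

Let $X$ be the set of non-terminals that are children of terminals, so $|X|\le4|T|$. For each $v\notin T$, fix a terminal $t(v)$ with $P(v,t(v))>0$.

### 3.2 Hubs

In this subsection, in Section 4, and in Appendix 1, ratios may be zero and may sum to less than one. A drop stops with the remaining probability. Let $\Gamma(u,v)$ be the probability that a drop starting at $u$ visits $v$.

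**Proposition 1** Let $G$ be a connected subgraph of the four-neighbor grid with $n$ nodes of distinct heights, downhill arcs, and such ratios. Let $Y$ be a set of $p\ge2$ nodes and $0<\delta\le1/2$. With polynomially many arithmetic operations, one can compute *hubs* $h$, each a pair of nonnegative vectors $\alpha_h,\beta_h\in\mathbb R^Y$, such that $\tilde\Gamma=\sum_h\alpha_h\beta_h^{\mathsf T}$ has the following properties:

(a) $|\tilde\Gamma(u,v)-\Gamma(u,v)|\le\delta$ for all $u,v\in Y$.

(b) $\tilde\Gamma(u,v)=0$ whenever $\Gamma(u,v)=0$.

(c) Each node is in the support of at most $2^{O(\sqrt{\log p})}\log^{O(1)}(n/\delta)$ of the vectors.

The proof is given in Appendix 1. We apply the proposition with $Y=X\cup T$ and $\delta=\varepsilon/(16n^3)$, after setting the ratios of all arcs leaving terminals to zero. Then $\Gamma=P$ on $X\times T$. We restrict each $\alpha_h$ to $X$ and each $\beta_h$ to $T$, and we discard the hubs for which one of the two vectors vanishes.

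### 3.3 Construction of the Reduced Graph

For $x\in X$, the *gap* of $x$ is an open interval with upper end $\mathrm{gh}_x$ that contains no height occurring in any $G^D$. The terrain $G_{\rm red}$ has four kinds of nodes.

**Terminals** They keep their heights, their storage areas, and the arcs between them. Terminal $t$ has catchment area $a_t$. All other nodes have catchment area zero.

**Ports** Each $x\in X$ is replaced by a node $x'$ in the gap of $x$. An arc from a terminal to $x$ now ends at $x'$ and keeps its ratio.

**Hubs** Hub $h$ becomes a node in the gap of the lowest $x$ with $\alpha_h(x)>0$, placed below $x'$. We add arcs with the following ratios, omitting those of ratio zero:
$$x'\to h:\ \frac{\alpha_h(x)\,\|\beta_h\|_1}{1+|T|\delta},\qquad\qquad h\to t:\ \frac{\beta_h(t)}{\|\beta_h\|_1}.$$
By (a), the ratios leaving $x'$ sum to a value between $1-2|T|\delta$ and $1$. The remainder goes on an arc from $x'$ to $t(x)$. By (b), all these arcs point downhill. Ports and hubs have distinct heights and positive storage areas of total size $\varepsilon/4$.

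**Storage nodes** For a terminal $t$, let $N_t(z)$ be the number of nodes $v\notin T$ with $t(v)=t$ and $\mathrm{gh}_v<z$. Round the positive values of $N_t$ up to powers of $1+\varepsilon/4$. At each of the $O(\varepsilon^{-1}\log n)$ heights where the rounded function jumps, add a node whose storage area is the size of the jump. Its only arc leads to $t$.

By Observation 1, none of the new nodes is adjacent to $K$. Actions are applied to $G_{\rm red}$ exactly as they are to $G$.

**Theorem 1** For a grid terrain $G$ as above, $G_{\rm red}$ can be computed with polynomially many arithmetic operations and has
$$O\!\left(k\varepsilon^{-1}\log n+k\,2^{O(\sqrt{\log k})}\log^{O(1)}(n/\varepsilon)\right)$$
nodes and arcs. For every set $D$ of actions, every $\rho>0$, and every $v\in K$,
$$\mathrm{wl}_v\!\left(G^D,\tfrac{\rho}{1+\varepsilon}\right)\le\mathrm{wl}_v\!\left(G_{\rm red}^D,\rho\right)\le\mathrm{wl}_v\!\left(G^D,(1+\varepsilon)\rho\right).$$

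The proof is given in Appendix 2. The damage in [1] is a nondecreasing function of the water levels on $K$, and the budget and cooperation constraints involve only $D$. This yields the following consequence.

**Corollary 1** Let $D^*$ be optimal on $G_{\rm red}$ for the rain $(1+\varepsilon)\rho$. On $G$, the damage of $D^*$ under the rain $\rho$ is at most the damage of any feasible action set under the rain $(1+\varepsilon)^2\rho$.

*Proof* Use the left inequality for $D^*$, then optimality, and then the right inequality for the other set. □

## 4 Limits of the Reduction

Theorem 1 cannot hold with $\varepsilon=0$ and a size bounded in terms of $k$. Take a path with increasing heights whose leaf is the only critical node. The level at the leaf, as a function of the rain, has $n-1$ breakpoints. In a terrain with $s$ nodes, levels are linear between the at most $s-1$ joins, so $s\ge n$ is necessary.

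The next proposition concerns the runoff alone. It shows that the saving in Proposition 1 needs both the error and the four-neighbor grid.

**Proposition 2** For every $m\ge2$, there are graphs with $O(m^2)$ nodes and a set $Y$ of $2m$ nodes with the following properties.

(a) The first graph is a subgraph of the four-neighbor grid. Every acyclic graph with ratios that reproduces $\Gamma$ exactly on $Y$ has at least $m(m-1)/2$ arcs.

(b) The second graph is a subgraph of the eight-neighbor grid. Every acyclic graph with ratios that reproduces $\Gamma$ on $Y$ up to $1/(5m)$ has $\Omega(m^2/\log m)$ arcs.

*Proof* (a) We use a standard parametrization of planar networks [15]. For $1\le r,c\le m$, node $(r,c)$ has ratio $p_{r,c}$ to $(r,c+1)$ and ratio $1-p_{r,c}$ to $(r+1,c)$. Let $Y$ consist of the nodes $u_r=(r,1)$ and $v_c=(m+1,c)$.

For $r+c\le m+1$, there is exactly one system of disjoint paths from $u_r,\dots,u_{r+c-1}$ to $v_1,\dots,v_c$. Each of its paths runs along a row and then down a column. By Lindström's lemma (stated in Appendix 1.2), the quotient of the minors for $(r,c)$ and $(r+1,c-1)$ is, up to sign,
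$$H(r,c)=\prod_{c'<c}p_{r,c'}\prod_{r'\ge r}(1-p_{r',c}).$$
By induction on $c$, the quotients $H(r,c)/H(r+1,c)$ express all $p_{r,c}$ with $r+c\le m$ as rational functions of $\Gamma$. Choose these $m(m-1)/2$ numbers algebraically independent. In a graph with $s$ arcs, the entries of $\Gamma$ are polynomials in $s$ numbers, so $s\ge m(m-1)/2$.

(b) Let $M\in\{0,1\}^{m\times m}$. Stream $i$ passes through the nodes $(i+j,\,j-i)$ for $j=1,\dots,m$. Collector $j$ passes through the nodes $(i+j,\,j-i+1)$ for $i=m,\dots,1$. All these paths are disjoint and descend in the direction of the second coordinate.

Add the arcs from $(i+j,j-i)$ to $(i+j,j-i+1)$. Choose their ratios so that a drop from the start of stream $i$ reaches the end of collector $j$ with probability $M_{ij}/m$. Let $Y$ consist of these starts and ends.

Suppose that each $M$ admits an approximating graph with at most $s$ arcs. Rounding its ratios down to multiples of $1/(5ms)$ changes $\Gamma$ by at most $1/(5m)$, so the rounded graph still determines $M$. There are only $(ms)^{O(s)}$ rounded graphs. This number must be at least $2^{m^2}$. □

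## 5 Conclusion

A grid terrain can be reduced to almost linear size in the number of critical nodes and local minima, with a guarantee that covers every mitigation concept at once.

Our bound counts every local minimum, so it gives nothing on terrains where a constant fraction of the cells are pits. We do not know whether a size polynomial in $|K|$, $1/\varepsilon$, and $\log n$ alone is possible. It is also open whether the factor $2^{O(\sqrt{\log k})}$ can be made polylogarithmic, and whether a variant of the construction can compete with the heuristics of [1] in practice.

## Appendix 1. Construction of the Hubs

This appendix proves Proposition 1. All logarithms are binary.

### Appendix 1.1. Crossing Drops

**Lemma 1** In an acyclic graph with ratios, start $m$ red and $m$ blue independent drops at arbitrary nodes. Consider the event that no two drops of the same color visit a common node, while at least $q$ red–blue pairs do. Its probability is at most $2^{-(q-m)/2}$.

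*Proof* For every node, draw a fair coin and two independent *moves*, where a move is an outgoing arc or stopping. Process the nodes in topological order:

- A single drop at a node takes the first move.
- If a red and a blue drop are at the node, the coin decides which of them takes the first move. The other takes the second.
- If two drops of the same color are at the node, the experiment fails.

Until failure, this is the law of independent drops.

Now fix all moves and forget the colors. This determines the motion of $2m$ tokens. We may assume that three tokens never meet, since otherwise the experiment fails for all coins.

Call a node with two tokens a *meeting*. A token that arrives at a meeting comes either directly from its start or from a particular move at a previous meeting. In the first case, its color is fixed. In the second case, its color is the coin of that meeting or the complement of this coin. Call a meeting *fresh* unless both tokens come from the same previous meeting.

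The first common node of a red–blue pair is a fresh meeting, and different pairs give different meetings. Hence, the event requires at least $q$ fresh meetings. At most $m$ of these have both tokens coming from their starts.

At each of the others, the colors must differ. This is a linear equation over $\mathbb F_2$ in one or two distinct coins, and each coin occurs in at most two equations. Repeatedly select an equation and one of its coins, and discard the other equation containing that coin, if there is one. The selected equations form a triangular system of size at least $(q-m)/2$. They hold with probability at most $2^{-(q-m)/2}$. □

### Appendix 1.2. Contours and Profiles

**Lemma 2** Draw $G$ on the sphere, and let $Y\subseteq V$ with $|Y|\ge2$. There is a simple closed curve that avoids the nodes, crosses each arc at most once, and has at least $|Y|/12$ nodes of $Y$ on each side. All arcs that it crosses lead from the same side to the other.

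*Proof* Extend $G$ to a rectangular grid with at least three nodes per side, and add parallel diagonals. Along the boundary, glue on a second copy that has the other diagonals. This gives a triangulation of the sphere with maximum degree at most six. Give the new nodes distinct new heights and interpolate linearly.

Contracting each component of each level set yields the contour tree [17]. It contains the nodes of the triangulation, each with degree at most six. An interior point of a tree edge corresponds to a simple closed curve of constant height, whose sides correspond to the two parts of the tree. Heights are monotone along arcs, and the higher ground lies on the same side along the whole curve. So the curve has the stated crossing properties.

Finally, take a centroid of the tree with respect to $Y$. One of its branches contains at least $(|Y|-1)/6\ge|Y|/12$ and at most $|Y|/2$ nodes of $Y$. Use the edge leading into this branch. □

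Fix such a curve, and call its sides *upstream* and *downstream*. Subdivide each crossing arc by a node on the curve whose outgoing ratio is one. Let $W$ be the set of these nodes, ordered along the curve from an arbitrary starting point. Then $|W|\le2n$. For $u$ upstream and $v$ downstream, we have $\Gamma(v,u)=0$ and
$$\Gamma(u,v)=\sum_{w\in W}\Gamma(u,w)\,\Gamma(w,v).\tag{1}$$
The *profile* of $u$ is $\Gamma(u,\cdot)\in[0,1]^W$, and the profile of $v$ is $\Gamma(\cdot,v)\in[0,1]^W$.

**Lemma 3** Let $f,g$ be profiles from the same side and $c>0$. There are no four points $w_1<w_2<w_3<w_4$ at which $f-cg$ has strictly alternating signs.

*Proof* Let $f$ and $g$ belong to upstream nodes $u$ and $u'$, and set $\varphi=\Gamma(u,\cdot)-c\,\Gamma(u',\cdot)$. Then
$$\varphi(x)=\sum_{(y,x)\in R}\mathrm{ratio}_{(y,x)}\,\varphi(y)+[x=u]-c\,[x=u'].$$
So every node other than $u$ with $\varphi>0$ has a parent with $\varphi>0$. Hence, all positive points of $W$ are joined to $u$ by upstream paths of positive nodes. Likewise, all negative points are joined to $u'$ by upstream paths of negative nodes. Alternating signs would give two disjoint curves in a disc whose endpoints alternate on its boundary, which is impossible.

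For the downstream side, use children instead of parents. □

We next use Lindström's lemma [14]. In an acyclic graph, a minor of $\Gamma$ is a signed sum over all systems of node-disjoint paths from its row nodes to its column nodes. Each system contributes the product of its ratios.

**Lemma 4** Let $Z$ be a set of $m$ nodes on the same side, and let $W_1,W_2,W_3$ be $m$-element subsets of three disjoint intervals of $W$. Let $A_i$ be the matrix of the profiles of $Z$ restricted to $W_i$. Then
$$|\det A_1\cdot\det A_2\cdot\det A_3|\le3\cdot2^{-m(m-7)/12}.$$

*Proof* For each color $i\in\{1,2,3\}$, start $m$ independent drops. If $Z$ is upstream, they start at $Z$ and are stopped on reaching $W$. If $Z$ is downstream, they start at $W_i$ and are stopped on reaching $Z$. By Lindström's lemma, the product is at most the probability that, for each $i$, the drops of color $i$ form disjoint paths linking $Z$ and $W_i$.

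In this event, each $z\in Z$ is joined to all three intervals by three paths on its side of the curve. The paths of two distinct nodes $z,z'$ must share a node. Otherwise, these two tripods and a point on the other side of the curve, together with the three intervals, would give a $K_{3,3}$ minor in a planar drawing.

The shared node lies on paths of different colors. Hence, some two colors have at least $m(m-1)/6$ pairs of drops that meet. Apply Lemma 1 to each of the three pairs of colors. □

### Appendix 1.3. Nonnegative Dictionaries

We now show that, on all but a few intervals, a profile is close to a nonnegative combination of a few fixed vectors.

**Lemma 5** Let $\mathcal F$ be a set of profiles from one side, let $I_1,\dots,I_J$ be disjoint intervals of $W$, and let $0<\sigma\le1/2$ and $L=\log(1/\sigma)$. One can compute sets $\mathcal D_j$ of $(2JL)^{O(1)}$ nonnegative vectors on $I_j$ with the following property. For each $f\in\mathcal F$ and all but at most eight indices $j$, there is a nonnegative combination $\tilde f$ of $\mathcal D_j$ such that $|f-\tilde f|\le2\sigma$ on $I_j$ and $\tilde f$ vanishes wherever $f$ does.

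*Proof* Let $\tau=(\sigma/(cJ^3))^2$ for a sufficiently large absolute constant $c$.

**Step 1: A subspace of small dimension.** Fix three of the intervals. We grow a set $Z$ of profiles and sets $W_1,W_2,W_3$ of points in the three intervals, keeping the matrices $A_i$ of Lemma 4 invertible. Initially, all these sets are empty.

The *residual* of $f$ on the $i$-th interval is $f$ minus the combination of $Z$ that agrees with $f$ on $W_i$. Suppose that some $f$ has a residual entry of absolute value greater than $\tau$ on each of the three intervals. Then we add $f$ and these three points. This multiplies each $|\det A_i|$ by more than $\tau$. After $m$ additions, Lemma 4 gives
$$\tau^{3m}<3\cdot2^{-m(m-7)/12},$$
so the process stops with $m=O(\log(1/\tau))$.

Let $E$ be the span of the sets $Z$ of all triples, and let $d=\dim E+1=O(J^3\log(1/\tau))$. For all but at most two indices $j$, each $f\in\mathcal F$ is within $\tau$ of an element of $E$ on $I_j$. Set $\eta=1/(4d)$. By the choice of $c$, we have $\tau\le\sigma\eta$.

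**Step 2: Representatives.** Call $f$ *large* on $I_j$ if it exceeds $\sigma$ somewhere on $I_j$. If $f$ is not large there, we take $\tilde f=0$. For each set $\Lambda$ of seven intervals, fix a profile $g_\Lambda\in\mathcal F$ that is large on all of them, if one exists.

Let $f$ be large on all intervals of $\Lambda$. Each of them contains a point where $f-g_\Lambda/\sigma<0$. By Lemma 3, at most two of them also contain a point where this difference is positive. Symmetrically, $f<\sigma g_\Lambda$ occurs in at most two of them. So there are three intervals on which
$$\sigma g_\Lambda\le f\le g_\Lambda/\sigma.$$
On each of these, mark the first and the last point of the support of $g_\Lambda$. The *type* of $f$ with respect to $\Lambda$ consists of the three intervals and the integers $\lfloor\log_{1+\eta}(f/g_\Lambda)\rfloor$ at the marked points. For each $\Lambda$ and each type that occurs, choose one profile of this type as its *representative*. There are $O(J^7(L/\eta)^6)$ representatives.

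Let $f_0$ represent the type of $f$. On the three intervals, $f$ and $f_0$ have the same support as $g_\Lambda$. The difference $f-(1+\eta)f_0$ is negative at all marked points, so it can be positive only between the two marked points of an interval. By Lemma 3, this happens in at most one interval. Likewise, $f<f_0/(1+\eta)$ occurs in at most one interval. On a remaining interval,
$$|f-f_0|\le\eta f_0.\tag{2}$$
Since $\Lambda$ was arbitrary, (2) holds with some representative on all but at most six of the intervals on which $f$ is large.

**Step 3: Nonnegativity.** Fix $j$ and a representative $f_0$. Consider the profiles $f$ that satisfy (2) on $I_j$ and are within $\tau$ of some $e_f\in E$ there. Let $I'=\{w\in I_j:f_0(w)>\sigma\}$. Set $\tilde f=e_f$ on $I'$ and $\tilde f=0$ elsewhere. Then $|f-\tilde f|\le2\sigma$ on $I_j$, and $f>0$ on $I'$.

On $I'$, the vectors $y_f=e_f/f_0-1$ satisfy $|y_f|\le\eta+\tau/\sigma\le2\eta$, and they lie in a space of dimension at most $d$. Choose at most $d$ of them, say $y_1,y_2,\dots$, such that every $y_f$ equals $\sum_ic_iy_i$ with $|c_i|\le2$. This is a 2-approximate barycentric spanner, which can be found with polynomially many operations [18]. On $I'$, we then have
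$$e_f=\Big(1-2\eta\sum_i|c_i|\Big)f_0+\sum_i2\eta|c_i|\cdot f_0\Big(1+\operatorname{sgn}(c_i)\frac{y_i}{2\eta}\Big).$$
All coefficients are nonnegative because $4\eta d=1$. The vectors $f_0$ and $f_0(1\pm y_i/(2\eta))$ are nonnegative as well. We add them to $\mathcal D_j$, extended by zero outside $I'$.

Steps 1 and 2 exclude at most $2+6$ indices for each profile. □

### Appendix 1.4. Proof of Proposition 1

Take the curve of Lemma 2. We first treat all pairs with $u\in Y$ upstream and $v\in Y$ downstream.

By (1) and Carathéodory's theorem, there are a set $W'\subseteq W$ of at most $p^2+1$ points and weights $\mu_w\ge0$ with $\sum_w\mu_w=|W|\le2n$ such that, for all these pairs,
$$\Gamma(u,v)=\sum_{w\in W'}\mu_w\,\Gamma(u,w)\,\Gamma(w,v).\tag{3}$$
Set $J=2^{\lceil\sqrt{\log p}\rceil}$ and $\sigma=\delta/(4n)$.

A recursive call receives an interval $I$ of $W'$ and a set of *active* nodes. It represents the terms of (3) with $w\in I$ for all active pairs. Initially, $I=W'$ and all of $Y$ is active. If $I$ is a single point, one hub represents these terms exactly.

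Otherwise, split $I$ into at most $J$ intervals $I_j$ of nearly equal size. Apply Lemma 5 to the active profiles of each side. For each $j$, there are three cases:

- **The index $j$ is not exceptional for $u$.** Replace the profile of $u$ on $I_j$ by its approximation. This takes one hub per upstream dictionary vector $g$. Here, $\alpha(u)$ is the coefficient of $g$, and $\beta(v)=\sum_{w\in I_j}\mu_w\,g(w)\,\Gamma(w,v)$ for all active $v$.
- **The index $j$ is exceptional for $u$ but not for $v$.** Proceed symmetrically with the downstream dictionary. Here, $\alpha$ is supported on the active upstream nodes for which $j$ is exceptional.
- **The index $j$ is exceptional for both.** Recurse on $I_j$. The active nodes are those for which $j$ is exceptional.

Each term of (3) is represented exactly once, with an error of at most $2\sigma\mu_w$. Summing over $w$ gives (a). A vanishing term remains zero, which gives (b).

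The recursion has depth $O(\sqrt{\log p})$, and each node is active in at most $8^i$ calls at depth $i$. Each call puts it into the support of $(J\log(1/\sigma))^{O(1)}$ vectors. This gives the bound in (c) for one curve.

Finally, repeat the construction for the part of $Y$ on each side, always with the same graph $G$. After $O(\log p)$ rounds, every pair of distinct nodes has been separated exactly once. Each diagonal entry gets a hub of its own. All steps take polynomially many arithmetic operations. □

## Appendix 2. Proof of Validity of the Reduced Graph

Fix an action set $D$. We show that $G^D$ and $G_{\rm red}^D$ have the same pools and nearly the same volumes and runoff. We then show that these data control the water levels.

### Appendix 2.1. Pools of the Reduced Graph

**Lemma 6** Every non-terminal of $G_{\rm red}^D$ is regular. For every $z$, the pools at level $z$ of $G^D$ and $G_{\rm red}^D$ induce the same partition of the terminals below $z$. The follow-up pools of each terminal correspond to each other.

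*Proof* Insert the nodes of both terrains in order of increasing height, and use induction.

A non-terminal of $G^D$ joins a single existing pool by Observation 1. So does a storage node, since it has only one child.

Consider a port or hub in the gap of $x$. By Proposition 1(b), every terminal $t$ that it feeds, directly or through a hub, satisfies $P(x,t)>0$. Since $x$ is regular and no node of $G^D$ lies in the gap, these terminals already lie in one pool of $G^D$. By induction, they lie in one pool of $G_{\rm red}^D$. Each child of the node is one of these terminals or a hub adjacent to one of them. So the node is regular.

A terminal merges the pools of its children. Its terminal children are the same in both terrains. A child $x\in X$ is replaced by $x'$, and both descend to a common terminal. Hence, corresponding pools are merged. □

Every pool contains a leaf and therefore a terminal. We can thus identify corresponding pools.

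**Lemma 7** Every pool $C$ at level $z$ satisfies
$$\mathrm{Vol}(C,z)\le\mathrm{Vol}_{\rm red}(C,z)\le(1+\varepsilon/2)\,\mathrm{Vol}(C,z).$$

*Proof* A non-terminal $v$ below $z$ lies in the same pool as $t(v)$. Hence,
$$\mathrm{Vol}(C,z)=\sum_{t\in C\cap T}\Big(z-\mathrm{gh}_t+\int_{-\infty}^zN_t(y)\,dy\Big).$$
The storage nodes replace $N_t$ by its rounded version, which adds at most $(\varepsilon/4)\mathrm{Vol}(C,z)$. Each port or hub in $C$ lies above a terminal of $C$, and this terminal has area one. So ports and hubs add at most another $(\varepsilon/4)\mathrm{Vol}(C,z)$. □

In either terrain, define for terminals $s,t$
$$Q(s,t)=\sum_{x\text{ child of }s}\mathrm{ratio}_{(s,x)}\,P(x,t),$$
where $P$ refers to that terrain. For a follow-up pool $S$ of $s$, the sum $Q(s,S)=\sum_{t\in S\cap T}Q(s,t)$ is the total ratio of the arcs from $s$ into $S$. It is positive and is the same in both terrains. The numbers $a_t$ are also the same.

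Compare a port $x'$ with $x$. The approximation changes each entry of $P(x,\cdot)$ by at most $\delta$, the scaling by at most $|T|\delta$, and the remainder arc by at most $2|T|\delta$. Therefore,
$$|Q(s,t)-Q_{\rm red}(s,t)|\le4|T|\delta\,Q(s,S)\qquad\text{for all }t\in S\cap T.\tag{4}$$

### Appendix 2.2. Characterization of the Water Levels

Consider either terrain. Let $z$ be a number that is not a node height, and let $C$ be a pool at level $z$. The *spine* consists of the nodes above $z$ that have a follow-up pool containing $C$. Their other follow-up pools are called *side pools*.

Following the pool of $C$ as the level rises shows that $C$, the spine, and the side pools partition the nodes. Every arc that enters one of these parts starts on the spine. Only terminals have side pools.

Let $s_1,\dots,s_q$ be the terminals on the spine in order of decreasing height. Let $C_i$ be the follow-up pool of $s_i$ that contains $C$, and let $C_0=V$. For $i\le q$, the terminals in $C_{i-1}$ are $s_i$ and those in the follow-up pools of $s_i$. The terminals in $C_q$ are those in $C$.

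We define numbers $\lambda_1,\dots,\lambda_q$ recursively. Put
$$y_i(t)=\rho a_t+\sum_{j<i}\lambda_jQ(s_j,t),\qquad y_i(S)=\sum_{t\in S\cap T}y_i(t),$$
and let $\lambda_i$ be the solution of
$$\lambda=y_i(s_i)+\sum_{S\text{ side pool of }s_i}\Big(y_i(S)+\lambda\,Q(s_i,S)-\mathrm{Vol}(S,\mathrm{gh}_{s_i})\Big)^+.\tag{5}$$
The right-hand side is nonnegative and nondecreasing in $\lambda$, with slope at most $1-Q(s_i,C_i)<1$. So the solution is unique and nonnegative, and it does not decrease if the right-hand side is increased. In particular, $\Phi(\rho):=y_{q+1}(C)$ is nondecreasing in $\rho$.

**Lemma 8** The surface at a node $w\in C$ is below $z$ if and only if $\Phi(\rho)<\mathrm{Vol}(C,z)$.

*Proof* Let $\rho^*$ be the amount of rain at which $C$ first holds $\mathrm{Vol}(C,z)$. By (F2), the surface at $w$ is below $z$ before $\rho^*$ and equals $z$ at $\rho^*$. It never falls afterwards. It therefore suffices to show that $C$ holds $\Phi(\rho)$ for every $\rho\le\rho^*$.

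Until $\rho^*$, no follow-up pool that contains $C$ is full. So each spine node keeps its arcs into this pool.

When a side pool of $s_i$ becomes full, pretend that the arcs from $s_i$ into it remain and that their water returns to $s_i$ at once. The other arcs still share the net outflow in proportion to their ratios, so no net flow changes. Now every spine node splits its outflow in fixed proportions.

Let $\lambda_i$ be the total outflow of $s_i$ in this description. Water moves through the regular spine nodes according to the law of a drop. A drop inside a pool first meets a terminal of that pool. Consequently:

- The terminal $s_i$ receives $y_i(s_i)$ from the rain and from higher nodes.
- A side pool $S$ of $s_i$ receives $y_i(S)+\lambda_iQ(s_i,S)$.
- The pool $C$ receives $y_{q+1}(C)$.

By (F1), each side pool returns to $s_i$ exactly what exceeds its volume. Thus, the outflows satisfy (5), and $C$ holds $\Phi(\rho)$. □

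**Observation 2** For all $i$, we have $\lambda_iQ(s_i,C_i)\le\rho n$.

*Proof* Dropping the volumes in (5) gives $\lambda_iQ(s_i,C_i)\le y_i(s_i)+\sum_Sy_i(S)$, where $S$ ranges over the side pools of $s_i$. Hence,
$$\lambda_iQ(s_i,C_i)\le y_{i+1}(C_i)=y_i(C_i)+\lambda_iQ(s_i,C_i)\le y_i(C_{i-1}).$$
By induction, the last term is at most $y_1(V)=\rho n$. □

### Appendix 2.3. Comparison of the Water Levels

**Lemma 9** Let $G^1$ and $G^2$ be the terrains $G^D$ and $G_{\rm red}^D$ in either order, possibly with their storage areas rescaled. Suppose that $\mathrm{Vol}^1\ge\mathrm{Vol}^2$ for all pools and that $\rho_2\ge(1+\varepsilon/4)\rho_1$. Then $\mathrm{wl}_w(G^1,\rho_1)\le\mathrm{wl}_w(G^2,\rho_2)$ for all $w\in T$.

*Proof* Let $z>\mathrm{gh}_w$ be a number that is not a node height in either terrain, and let $C$ be the pool of $w$ at level $z$. By Lemma 6, the spine terminals and their follow-up pools agree in the two terrains.

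Assume inductively that $\lambda_j^1\le\lambda_j^2$ for all $j<i$, and let $t\in C_{i-1}\cap T$. Then $t\in C_j$ for all $j<i$. By (4) and Observation 2,
$$y_i^1(t)\le\rho_1a_t+4|T|^2\delta\,\rho_1n+\sum_{j<i}\lambda_j^2\,Q^2(s_j,t).$$
Since $4|T|^2\delta n\le\varepsilon/4$ and $a_t\ge1$, this is at most $y_i^2(t)$.

The numbers $Q(s_i,S)$ agree, and $\mathrm{Vol}^1\ge\mathrm{Vol}^2$. So the right-hand side of (5) for $G^1$ is at most that for $G^2$, and $\lambda_i^1\le\lambda_i^2$ follows.

For $i=q+1$, the same estimate gives $\Phi^1(\rho_1)\le\Phi^2(\rho_2)$. By Lemma 8, if the surface at $w$ is below $z$ in $G^2$, then it is below $z$ in $G^1$. The admissible values of $z$ are dense above $\mathrm{gh}_w$, which proves the claim. □

*Proof of Theorem 1* There are $O(k)$ terminals and ports and $O(k\varepsilon^{-1}\log n)$ storage nodes. Proposition 1(c), with $p\le45k$, bounds the number of hubs and of their arcs. This gives the stated size. The running time is polynomial by Proposition 1.

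For the right inequality, apply Lemmas 7 and 9 with $G^1=G_{\rm red}^D$, $\rho_1=\rho$, $G^2=G^D$, and $\rho_2=(1+\varepsilon)\rho$.

For the left inequality, note that multiplying all storage areas and the rain by the same factor leaves all water levels unchanged. Let $G^1$ be $G^D$ with its storage areas multiplied by $1+\varepsilon/2$, and let
$$\rho_1=\rho\,\frac{1+\varepsilon/2}{1+\varepsilon}.$$
Its levels are those of $G^D$ under the rain $\rho/(1+\varepsilon)$. Take $G^2=G_{\rm red}^D$ and $\rho_2=\rho$. Since $(1+\varepsilon/2)(1+\varepsilon/4)\le1+\varepsilon$, Lemmas 7 and 9 apply again. □

## References

1. Boeckmann J, Thielen C (2023) New ways in municipal flood mitigation: a mixed-integer programming approach and its practical application. Oper Res Forum 4:86
2. Liu Y, Snoeyink J (2005) Flooding triangulated terrain. In: Developments in Spatial Data Handling. Springer
3. Arge L, Revsbæk M, Zeh N (2010) I/O-efficient computation of water flow across a terrain. In: Proc. SoCG
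4. Lowe A, Agarwal PK (2019) Flood-risk analysis on terrains under the multiflow-direction model. ACM Trans Spatial Algorithms Syst 5(4)
5. Lowe A, Svendsen SC, Agarwal PK, Arge L (2020) 1D and 2D flow routing on a terrain. In: Proc. SIGSPATIAL
6. Meyer CD (1989) Stochastic complementation, uncoupling Markov chains, and the theory of nearly reducible systems. SIAM Rev 31(2)
7. Thorup M (2004) Compact oracles for reachability and approximate distances in planar digraphs. J ACM 51(6)
8. Chang H-C, Krauthgamer R, Tan Z (2022) Almost-linear ε-emulators for planar graphs. In: Proc. STOC
9. Bezáková I, Searns A (2018) On counting oracles for path problems. In: Proc. ISAAC
10. Cohen MB, Kelner J, Peebles J, Peng R, Rao AB, Sidford A, Vladu A (2017) Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In: Proc. STOC
11. Bebendorf M, Hackbusch W (2003) Existence of H-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. Numer Math 95
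12. Greengard L, Rokhlin V (1987) A fast algorithm for particle simulations. J Comput Phys 73(2)
13. Cohen E, Halperin E, Kaplan H, Zwick U (2003) Reachability and distance queries via 2-hop labels. SIAM J Comput 32(5)
14. Lindström B (1973) On the vector representations of induced matroids. Bull London Math Soc 5
15. Fomin S, Zelevinsky A (2000) Total positivity: tests and parametrizations. Math Intelligencer 22(1)
16. Skandera M (2004) Inequalities in products of minors of totally nonnegative matrices. J Algebraic Combin 20
17. Carr H, Snoeyink J, Axen U (2003) Computing contour trees in all dimensions. Comput Geom 24(2)
18. Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. J Comput Syst Sci 74(1)
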